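\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\oa}{\overline{\alpha}}

\title{A short proof of the Schur complement estimates for $SDD_1$ matrices,
with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a complex $SDD_1$ matrix, and let $N_2$ index its strictly
diagonally dominant rows. Hu, Liu and Zeng proved that the Schur complement
$A/\alpha$ is $SDD_1$ if $\alpha\subsetneq N_2$ and strictly diagonally
dominant if $\alpha\supseteq N_2$, with explicit lower bounds for the dominant
degrees. We obtain all three of their estimates, in a slightly stronger form,
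from one short argument. It consists of a maximum principle and of one identity
evaluated at two test vectors, and it uses no theory of $M$-matrices or
$H$-matrices. We also give short proofs of their three applications, under
their assumption that both dominant and non-dominant rows occur: the bound for
$\|A^{-1}\|_\infty$, the error bound for linear complementarity problems of
$B_1$-matrices, and the determinant bounds when the non-dominant rows come
first.
\end{abstract}

\section{Introduction}

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear
complementarity problem LCP$(M,q)$ asks for a vector $x$ with
\[
x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0 .
\]
If all principal minors of $M$ are positive, there is exactly one solution
$x^*$, and Chen and Xiang \cite{CX} showed that every $x\in\mathbb R^n$
satisfies
\[
\|x-x^*\|_\infty\le
\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\,\|\min\{x,Mx+q\}\|_\infty ,
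\qquad D=\operatorname{diag}(d).
\]
To use this estimate one needs bounds for inverses, and these are often found
by eliminating a block of unknowns.

Let $N=\{1,\dots,n\}$, $n\ge2$. For $\emptyset\ne\alpha\subsetneq N$ put
$\oa=N\setminus\alpha$. The submatrix of $A$ with rows $\alpha$ and columns
$\beta$ is written $A(\alpha,\beta)$, and $A(\alpha)=A(\alpha,\alpha)$. When
$A(\alpha)$ is nonsingular, eliminating the unknowns in $\alpha$ leaves the
Schur complement
\[
A/\alpha=A(\oa)-A(\oa,\alpha)A(\alpha)^{-1}A(\alpha,\oa).
\]
Strict diagonal dominance (SDD) passes from $A$ to $A/\alpha$ \cite{CM}.
Quantitative versions of this fact, and disc theorems for $A/\alpha$, can be
found in \cite{LZ,LW}.

Pe\~na \cite{Pena} introduced the larger class of $SDD_1$ matrices and observed
that it is not closed under taking Schur complements. Hu, Liu and Zeng
\cite[Theorems 3.1--3.3]{HLZ} proved that $A/\alpha$ does stay in the class
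when $\alpha$ is contained in, or contains, the set $N_2$ of strictly dominant
rows, and they estimated its dominant degrees. Theirs is the only earlier proof
of these estimates that we know. It bounds each entry of $A/\alpha$ by means of
the comparison inequality $|A(\alpha)^{-1}|\le\langle A(\alpha)\rangle^{-1}$
for $H$-matrices. After three preparatory lemmas, it treats the cases
$\alpha\subsetneq N_2$, $\alpha=N_2$ and $\alpha\supsetneq N_2$ separately.

Here we estimate a whole row of $A/\alpha$ at once, by writing the required sum
of moduli as a row of $A$ applied to a test vector. This gives the following
results, in the notation of Section~\ref{s2}.

\begin{itemize}
\item If $A$ is $SDD_1$ and $\alpha\subseteq N_2$ or $\alpha\supseteq N_2$,
then $A/\alpha=(b_{ij})_{i,j\in\oa}$ satisfies
\[
|b_{ii}-a_{ii}|+P_i(A/\alpha)\le P_i(A),\qquad i\in\oa .
\]
Theorem~\ref{main} is a refined form of this inequality and contains
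\cite[Theorems 3.1--3.3]{HLZ} in full. Its proof, including
Lemma~\ref{max}, quotes no other result.

\item If moreover $N_1$ and $N_2$ are nonempty, looking at the largest
coordinates of a vector gives the inverse bound of \cite{HLZ} in the form
\[
\|A^{-1}\|_\infty\le\max\{\psi,\phi+p\psi\}\le(1+p)\max\{\phi,\psi\},
\]
with $p,\phi,\psi$ as in Section~\ref{s4}. The same lemma gives their error
bound for a $B_1$-matrix whose $SDD_1$ part is $A$.

\item If in addition the indices of $N_1$ precede those of $N_2$, the
determinant bounds of \cite{HLZ} follow from Lemma~\ref{max}.
\end{itemize}

Section~\ref{s2} fixes the notation, and Section~\ref{s3} contains the entire
proof of the main theorem. Sections~\ref{s4}, \ref{s5} and \ref{s6} deal with
the inverse, the complementarity problem and the determinant.

\section{Preliminaries}\label{s2}

Inequalities between real vectors or matrices are meant entrywise. For
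$A=(a_{ij})\in\mathbb C^{n\times n}$ let $R_i(A)=\sum_{j\ne i}|a_{ij}|$ and
\[
N_1=\{i:|a_{ii}|\le R_i(A)\},\qquad N_2=\{i:|a_{ii}|>R_i(A)\}.
\]
Define
\[
w_j(A)=\begin{cases}1,&j\in N_1,\\ R_j(A)/|a_{jj}|,&j\in N_2,\end{cases}
\qquad\qquad
P_i(A)=\sum_{j\ne i}|a_{ij}|\,w_j(A).
\]
These definitions apply to any square matrix, empty sums being zero. The
symbols $N_1$, $N_2$ and $w_j$ without an argument always refer to $A$. Thus
$0\le w_j\le1$, and $w_j=1$ exactly when $j\in N_1$.

\begin{definition}
The matrix $A$ is SDD if $|a_{ii}|>R_i(A)$ for every $i$. It is $SDD_1$
\cite{Pena} if $|a_{ii}|>P_i(A)$ for every $i$.
\end{definition}

For an $SDD_1$ matrix we put $p_i=P_i(A)/|a_{ii}|$. Since $P_i(A)\le R_i(A)$
and $p_i<1$,
\begin{equation}\label{pw}
p_i\le w_i\qquad(i\in N).
\end{equation}
For $S\subseteq N$ we write, as in \cite{HLZ},
\[
R_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|,\qquad
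Q_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|\frac{R_j(A)}{|a_{jj}|}.
\]

The rows and columns of $A/\alpha$ keep their original labels in $\oa$. If
$A(\alpha)$ is nonsingular, the \emph{extension} of a vector $x_{\oa}$ is the
vector $x\in\mathbb C^n$ obtained by setting
$x_\alpha=-A(\alpha)^{-1}A(\alpha,\oa)x_{\oa}$. Substitution gives
\begin{equation}\label{ext}
(Ax)_\alpha=0,\qquad (Ax)_{\oa}=(A/\alpha)\,x_{\oa}.
\end{equation}

\section{Test vector method for the Schur complement}\label{s3}

We need one lemma, a maximum principle.

\begin{lem}\label{max}
Let $A\in\mathbb C^{n\times n}$ be $SDD_1$, and let
$\emptyset\ne\alpha\subsetneq N$ satisfy $\alpha\subseteq N_2$ or
$\alpha\supseteq N_2$. If $(Ax)_\alpha=0$ and $|x_j|\le1$ for all $j\in\oa$,
then $|x_h|\le w_h$ for all $h\in\alpha$. Moreover, $A(\alpha)$ is
nonsingular.
\end{lem}

\begin{proof}
Let $m=\|x\|_\infty$. The equations $(Ax)_\alpha=0$ give
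\begin{equation}\label{row}
|a_{hh}||x_h|\le\sum_{j\ne h}|a_{hj}||x_j|\qquad(h\in\alpha).
\end{equation}
Hence $|x_h|\le mw_h$ for $h\in\alpha$ (this is trivial if $w_h=1$), and it
suffices to show $m\le1$. If $m>1$, then $m=|x_h|$ for some $h\in\alpha$. This
forces $w_h=1$, so $\alpha\not\subseteq N_2$, and therefore
$\alpha\supseteq N_2$. Now $|x_j|\le mw_j$ for every $j\in N$, and \eqref{row}
gives $|a_{hh}|\le P_h(A)$, a contradiction.

The bound applies to every multiple of a null vector of $A(\alpha)$, padded
with zeros. So such a vector is zero.
\end{proof}

\begin{theorem}\label{main}
Let $A\in\mathbb C^{n\times n}$ be $SDD_1$, and let
$\emptyset\ne\alpha\subsetneq N$ satisfy $\alpha\subseteq N_2$ or
$\alpha\supseteq N_2$. Write $B=A/\alpha=(b_{ij})_{i,j\in\oa}$, and for
$i\in\oa$ put
\[
T_i=\sum_{j\in\oa\setminus\{i\}}|a_{ij}|w_j+\sum_{h\in\alpha}|a_{ih}|q_{hi},
\qquad
q_{hi}=\frac{1}{|a_{hh}|}\Bigl(|a_{hi}|+\sum_{j\in N\setminus\{h,i\}}|a_{hj}|w_j\Bigr).
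\]
Then, for every $i\in\oa$,
\begin{equation}\label{chain}
|b_{ii}-a_{ii}|+P_i(B)\;\le\;
|b_{ii}-a_{ii}|+\sum_{j\in\oa\setminus\{i\}}|b_{ij}|w_j
\;\le\;T_i\;\le\;P_i(A).
\end{equation}
\end{theorem}

\begin{proof}
Fix $i\in\oa$, and let $\beta=\oa\setminus\{i\}$ and
$\varepsilon=|b_{ii}-a_{ii}|$. Given $t_j\in[0,1]$ for $j\in\beta$, choose
$x_{\oa}$ with $|x_i|=1$ and $|x_j|=t_j$, and with phases that make
$(b_{ii}-a_{ii})x_i$ and all $b_{ij}x_j$ ($j\in\beta$) real and nonnegative.
Let $x$ be its extension. By Lemma~\ref{max}, $|x_h|\le w_h\le1$ on $\alpha$.
By \eqref{ext}, $(Bx_{\oa})_i=(Ax)_i$, and subtracting $a_{ii}x_i$ from both
sides gives
\begin{equation}\label{key}
\varepsilon+\sum_{j\in\beta}|b_{ij}|t_j=\sum_{j\in N\setminus\{i\}}a_{ij}x_j .
\end{equation}

\emph{Take $t_j=1$.} Then \eqref{key} gives $\varepsilon+R_i(B)\le R_i(A)$. If
$i\in N_2$, it follows that $\varepsilon<|a_{ii}|$, so $b_{ii}\ne0$, and
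\[
R_i(B)\le w_i|a_{ii}|-\varepsilon\le w_i(|a_{ii}|-\varepsilon)\le w_i|b_{ii}|.
\]
Thus $w_i(B)\le w_i$, which holds trivially for $i\in N_1$ as well. Since
$i\in\oa$ was arbitrary, the first inequality in \eqref{chain} follows.

\emph{Take $t_j=w_j$.} Then $|x_i|=1$ and $|x_j|\le w_j$ for all $j\ne i$, so
\eqref{row} gives $|x_h|\le q_{hi}$ on $\alpha$. Hence the right side of
\eqref{key} is at most $T_i$, which is the second inequality.

The third inequality holds because $q_{hi}\le w_h$ for $h\in\alpha$. For
$h\in N_2$ this follows from $w_j\le1$. If $h\in N_1$, then
$\alpha\supseteq N_2$, so $w_i=1$ and $q_{hi}=p_h<1=w_h$.
\end{proof}

The three theorems of Hu, Liu and Zeng are obtained by inserting
$|b_{ii}|\ge|a_{ii}|-|b_{ii}-a_{ii}|$ in \eqref{chain} and writing out $T_i$.

\begin{cor}[{\cite[Theorem 3.1]{HLZ}}]
Let $A$ be $SDD_1$ and $\emptyset\ne\alpha\subsetneq N_2$. Then
$A/\alpha=(b_{ij})$ is $SDD_1$, and for every $i\in\oa$,
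\begin{align*}
|b_{ii}|-P_i(A/\alpha)
&\ge|a_{ii}|-R_i^{N_1}(A)-Q_i^{N_2\setminus\alpha}(A)
-\sum_{h\in\alpha}\frac{|a_{ih}|}{|a_{hh}|}
\Bigl(R_h^{N_1\cup\{i\}}(A)+Q_h^{N_2\setminus\{i\}}(A)\Bigr)\\
&\ge|a_{ii}|-P_i(A)>0 .
\end{align*}
\end{cor}

\begin{proof}
Here $\oa=N_1\cup(N_2\setminus\alpha)$, and the expression in large
parentheses equals $|a_{hh}|q_{hi}$. So the middle term is $|a_{ii}|-T_i$.
\end{proof}

\begin{cor}[{\cite[Theorems 3.2 and 3.3]{HLZ}}]
Let $A$ be $SDD_1$, and let $\alpha$ be nonempty with
$N_2\subseteq\alpha\subsetneq N$. Then $A/\alpha=(b_{ij})$ is SDD, and for
every $i\in\oa$,
\[
|b_{ii}|-R_i(A/\alpha)\ge
|a_{ii}|-R_i^{\oa}(A)-\sum_{h\in\alpha}\frac{|a_{ih}|}{|a_{hh}|}P_h(A)
\ge|a_{ii}|-P_i(A)>0 .
\]
\end{cor}

\begin{proof}
Here $w_j=1$ on $\oa$. So the sum in \eqref{chain} is $R_i(A/\alpha)$, we have
$q_{hi}=p_h$, and the middle term is again $|a_{ii}|-T_i$.
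\end{proof}

\begin{remark}
The tools are classical. The description \eqref{ext} of the Schur complement
is the harmonic extension familiar from electrical networks; see, for example,
\cite{Sp}. For $\alpha\subseteq N_2$, Lemma~\ref{max} is the
largest-coordinate argument behind Ostrowski's estimate
$|(A^{-1})_{hi}|\le w_h|(A^{-1})_{ii}|$, $h\ne i$, for SDD matrices
\cite{Os}. It takes over the role of the ``prior construction'' in \cite{HLZ}.
The idea of comparing $w_i(B)$ with $w_i$ comes from
\cite[Lemma 3.2(ii)]{HLZ}. The saving is due to \eqref{key}, which yields both
this comparison and the main estimate in all three cases.
\end{remark}

\begin{example}
Let $\alpha=\{1\}$ and
\[
A=\begin{pmatrix}4&-1&-1\\-1&4&-1\\-2&-2&3\end{pmatrix},
\qquad\text{so that}\qquad
A/\alpha=\begin{pmatrix}15/4&-5/4\\-5/2&5/2\end{pmatrix}.
\]
Then $N_2=\{1,2\}$, $w=(\frac12,\frac12,1)$, and $A$ is $SDD_1$. For $i=2$ all
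four terms of \eqref{chain} equal $\frac32$, so equality can hold throughout.
For $i=3$ the terms are $\frac43,\frac74,\frac74,2$. The matrix $A/\alpha$ is
$SDD_1$ but not SDD.
\end{example}

\section{The upper bound for $\|A^{-1}\|_\infty$}\label{s4}

From now on $A$ is an $SDD_1$ matrix for which $N_1$ and $N_2$ are both
nonempty, which is the standing assumption of \cite{HLZ}. Put
$s_i=R_i^{N_2}(A)$ for $i\in N$, $p=\max_{h\in N_2}p_h$, and
\[
\sigma_i=|a_{ii}|-R_i^{N_1}(A)-\sum_{h\in N_2}|a_{ih}|p_h\qquad(i\in N_1).
\]
By \eqref{pw}, $\sigma_i\ge|a_{ii}|-P_i(A)>0$. Also $s_h<|a_{hh}|$ for
$h\in N_2$. Define
\[
\phi=\max_{\substack{h,k\in N_2\\h\ne k}}
\frac{|a_{kk}|+s_h}{|a_{hh}||a_{kk}|-s_hs_k},
\qquad
\psi=\max_{i\in N_1}\frac{1+\phi s_i}{\sigma_i},
\]
where $\phi=1/|a_{hh}|$ if $N_2=\{h\}$. The number $\phi$ is a known bound for
$\|A(N_2)^{-1}\|_\infty$ (see \cite[Lemma 4.1]{HLZ}), although we do not use
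this fact.

The next lemma follows the largest-coordinate method of Varah \cite{Va}, using
two coordinates as in the usual proof of Brauer's theorem on ovals of Cassini.
The threshold $c$ lets it serve in Section~\ref{s5} too.

\begin{lem}\label{thr}
Let $A$ be as above, let $c\ge0$, and suppose that
\[
F\ge\max\Bigl\{c,\ \phi,\ \max_{h\in N_2}\frac{1+cs_h}{|a_{hh}|}\Bigr\},
\qquad
G\ge\max\Bigl\{c,\ \max_{i\in N_1}\frac{1+Fs_i}{\sigma_i}\Bigr\}.
\]
If a vector $y\ge0$ satisfies
\begin{equation}\label{sub}
|a_{ii}|y_i\le1+\sum_{j\ne i}|a_{ij}|y_j\qquad\text{whenever } y_i>c,
\end{equation}
then $\|y\|_\infty\le\max\{G,F+pG\}$.
\end{lem}

\begin{proof}
Let $m=\max_{i\in N_1}y_i$, and let $v_h=\max\{0,y_h-mp_h\}$ for $h\in N_2$.
It suffices to show that $v_h\le F$ on $N_2$ and $m\le G$.

If $v_h>c$, then \eqref{sub} holds in row $h$. Subtracting $mP_h(A)$ and using
\eqref{pw}, we get
\begin{equation}\label{v}
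|a_{hh}|v_h\le1+\sum_{j\ne h}|a_{hj}|(y_j-mw_j)
\le1+\sum_{j\in N_2\setminus\{h\}}|a_{hj}|v_j .
\end{equation}
Let $v_h\ge v_k$ be the two largest coordinates of $v$, reading $v_k=0$ if
$|N_2|=1$. If $v_h\le c$, then $v_h\le F$. Otherwise \eqref{v} gives
$|a_{hh}|v_h\le1+s_hv_k$, and so $v_h\le F$ if $v_k\le c$. If $v_k>c$, then
also $|a_{kk}|v_k\le1+s_kv_h$, and eliminating $v_k$ gives $v_h\le\phi\le F$.

Now choose $i\in N_1$ with $y_i=m$. Either $m\le c\le G$, or \eqref{sub} gives
\[
|a_{ii}|m\le1+mR_i^{N_1}(A)+\sum_{h\in N_2}|a_{ih}|(F+mp_h).
\]
This says that $\sigma_im\le1+Fs_i$, so again $m\le G$.
\end{proof}

\begin{theorem}\label{inv}
Let $A\in\mathbb C^{n\times n}$ be $SDD_1$ with $N_1,N_2\ne\emptyset$. Then
$A$ is nonsingular and
\[
\|A^{-1}\|_\infty\le\max\{\psi,\phi+p\psi\}\le(1+p)\max\{\phi,\psi\}.
\]
\end{theorem}

\begin{proof}
If $\|Ax\|_\infty\le1$, then $y=|x|$ satisfies \eqref{sub} with $c=0$. Since
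$\phi\ge1/|a_{hh}|$ for all $h\in N_2$, Lemma~\ref{thr} applies with $F=\phi$
and $G=\psi$. It gives $\|x\|_\infty\le\max\{\psi,\phi+p\psi\}$, which proves
both nonsingularity and the bound.
\end{proof}

The right-hand bound is \cite[Theorem 4.1]{HLZ}.

\section{The error bound for linear complementarity problems of
$B_1$-matrices}\label{s5}

Let $e=(1,\dots,1)^T$.

\begin{definition}[\cite{Pena}]\label{B1}
For $M=(m_{ij})\in\mathbb R^{n\times n}$ put
$r_i=\max\{0,\max_{j\ne i}m_{ij}\}$ and $A=M-re^T$. Then $M$ is a
$B_1$-matrix if $A$ is $SDD_1$ and has a positive diagonal.
\end{definition}

The off-diagonal entries of this matrix $A$ are nonpositive. With
$N_1,N_2,s_i,\sigma_i,p$ formed from $A$, put
\[
\widetilde\phi=\max_{\substack{h,k\in N_2\\h\ne k}}
\frac{\max\{1,a_{kk}\}+s_h}{\min\{1,a_{hh},a_{kk},a_{hh}a_{kk}-s_hs_k\}},
\qquad
\widetilde\psi=\max_{i\in N_1}\frac{1+\widetilde\phi s_i}{\min\{1,\sigma_i\}},
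\]
where $\widetilde\phi=\max\{1,1/a_{hh}\}$ if $N_2=\{h\}$. The following
theorem contains \cite[Theorem 5.2]{HLZ}.

\begin{theorem}
Let $M=A+re^T$ be a $B_1$-matrix as in Definition~\ref{B1}, with
$N_1,N_2\ne\emptyset$, and let
$K=\max\{\widetilde\psi,\widetilde\phi+p\widetilde\psi\}$. Then
\[
\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\le(n-1)K
\le(n-1)(1+p)\max\{\widetilde\phi,\widetilde\psi\}.
\]
If $M$ has no positive off-diagonal entry, the factor $n-1$ may be omitted.
\end{theorem}

\begin{proof}
Fix $d$ and let $E=I-D+DA$. We claim that
\begin{equation}\label{claim}
y\ge0\ \text{ and }\ Ey\le e\quad\Longrightarrow\quad\|y\|_\infty\le K .
\end{equation}
Indeed, $(Ey)_i$ is a convex combination of $y_i$ and $(Ay)_i$, so $y_i>1$
forces $(Ay)_i\le1$. This is \eqref{sub} with $c=1$. Comparing numerators and
denominators shows that $F=\widetilde\phi$ and $G=\widetilde\psi$ meet the
conditions of Lemma~\ref{thr}, and \eqref{claim} follows.

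The matrix $E$ has positive diagonal and nonpositive off-diagonal entries.
Hence $E|x|\le|Ex|$ and $Ex^+\le(Ex)^+$ for real $x$, where
$x^+=\max\{x,0\}$. By the first inequality and \eqref{claim}, $E$ is
nonsingular and $\|E^{-1}\|_\infty\le K$. This settles the case $r=0$. By the
second, if $Ex\le0$, then \eqref{claim} applies to every positive multiple of
$x^+$, so $x\le0$. Therefore $E^{-1}\ge0$.

We finish with the rank-one step of Garc\'ia-Esnaola and Pe\~na \cite{GP}. Let
$g=E^{-1}Dr\ge0$ and $u=g/(1+e^Tg)\in[0,1]^n$. Then $I-D+DM=E(I+ge^T)$ has the
inverse $(I-ue^T)E^{-1}$, and the $i$th absolute row sum of $I-ue^T$ is
$1+(n-2)u_i\le n-1$.
\end{proof}

\section{The determinant bounds for $SDD_1$ matrices}\label{s6}

Product bounds for determinants of SDD matrices are classical; see Price
\cite{Pr} and Ostrowski \cite{Os}. As in \cite{HLZ}, we estimate the ratios of
consecutive trailing principal minors. For this it is enough to apply
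Lemma~\ref{max} to the extension of a coordinate vector.

\begin{theorem}[{\cite[Theorem 6.1]{HLZ}}]
Let $A\in\mathbb C^{n\times n}$ be $SDD_1$ with $N_1=\{1,\dots,\ell\}$, where
$0<\ell<n$. Put $y_j=p_j$ for $j\le\ell$, $y_j=w_j$ for $j>\ell$, and
$\rho_i=\sum_{j>i}|a_{ij}|y_j$. Then
\[
0<\prod_{i=1}^n(|a_{ii}|-\rho_i)\le|\det A|\le\prod_{i=1}^n(|a_{ii}|+\rho_i).
\]
\end{theorem}

\begin{proof}
For $i<n$, the set $\alpha=\{i+1,\dots,n\}$ is contained in $N_2$ or contains
it. Let $\pi_i$ be the $(i,i)$ entry of $A/\alpha$, and let $\pi_n=a_{nn}$.
Schur's formula $\det A(\alpha\cup\{i\})=\pi_i\det A(\alpha)$ gives
$\det A=\pi_1\cdots\pi_n$.

Fix $i<n$, and let $x$ be the extension of the vector with $x_i=1$ and $x_j=0$
for $j<i$. By \eqref{ext}, $\pi_i=a_{ii}+\sum_{h>i}a_{ih}x_h$, and
Lemma~\ref{max} gives $|x_h|\le w_h$ for $h>i$. If $i<h\le\ell$, then $w_i=1$,
so $|x_j|\le w_j$ for all $j$, and \eqref{row} improves the bound to
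$|x_h|\le p_h$. Together with \eqref{pw}, this shows that
\[
|\pi_i-a_{ii}|\le\rho_i\le P_i(A)<|a_{ii}|,
\]
which is also true for $i=n$. Multiplying the inequalities
$0<|a_{ii}|-\rho_i\le|\pi_i|\le|a_{ii}|+\rho_i$ proves the theorem.
\end{proof}

\end{document}
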